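\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sg}{sg}

\begin{document}

\begin{center}
\begin{Large}Sharp step lengths for Euclidean distance and maximum likelihood retraction maps\end{Large}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Euclidean distance retraction sends a tangent vector $v$ at $p\in\M$ to the point of $\M$ closest to $p+v$. Heaton and Himmelmann compute it by homotopy continuation, and give conditions under which some partition of the path makes their algorithm converge. We show that this guarantee can be made efficient for steps shorter than $\sqrt3$ times the reach of $\M$, and in the worst case no further. Below this length, the number of continuation steps is polynomial in the conditioning of the equations and the inverse of the remaining margin. For any larger constant, approximating the retraction within $1/10$ is NP-hard on small quartic perturbations of a high-dimensional torus. This holds even when the closest point is unique and nondegenerate along the entire path, so that convergence is guaranteed.

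We also find the sharp step length for the maximum likelihood retraction. Fix $0<\rho\le1$, and consider compact models without boundary whose Hellinger reach is at least $\rho$ and whose probabilities are at least $\mu$. As $\mu\to0$, the longest Fisher step that guarantees a unique maximizer has length $(2+o(1))(\rho^{-2}-1/4)^{-3/8}\mu^{1/8}$.
\end{abstract}

\section{Introduction}

We consider the basic step of a local optimization method on a manifold $\M=g^{-1}(0)\subset\R^n$. From $p\in\M$ one moves along a tangent vector $v$, and then returns to the point $R_p(v)\in\M$ closest to $p+v$. For short vectors this is a second-order retraction \cite{AbsMal}. Heaton and Himmelmann \cite{HH} compute it by moving a point $u$ from $p$ to $p+v$ while tracking the closest point to $u$. They prove that a sufficiently fine partition of the path yields $R_p(v)$, provided the closest point stays unique and satisfies a nondegeneracy inequality. The same guarantee underlies recent work on geometric constraint systems \cite[Thm.~3.3]{AH}. For statistical models, they construct a retraction from maximum likelihood estimation, defined on some neighborhood of $v=0$.

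These results leave two quantities open: how long the step may be, and how fine the partition must be. The second matters because finding a closest point is itself a constrained optimization problem, and the purpose of the homotopy is to make that problem easy. Does a smooth path of unique, nondegenerate closest points really make its endpoint easy to find? We show that the answer depends on the length of the step, and that it changes exactly at $\sqrt3$ times the reach.

Some parts of this picture are known. The domain of the closest point map is studied in \cite{Federer, LS}. By the definition of the reach $\rho$, it contains $p+v$ when $|v|<\rho$, and estimates comparing a manifold with its tangent spaces appear in \cite{BLW, Federer}. Zhang \cite{Zhang} compares the domains of several retractions. Bounding the cost of path tracking by a condition number is classical \cite{BCSS}. On the negative side, polynomial optimization on a sphere is NP-hard \cite{Nesterov}, but this gives no path of minimizers leading to the answer. Following homotopy paths of fixed points is PSPACE-complete \cite{GPS}, but the points on those paths need not be global minimizers of anything. Our lower bound must keep the \emph{global} minimizer unique and nondegenerate at every moment. We know of no earlier hardness result under the hypotheses of \cite{HH}, and no earlier determination of either step length below.

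In Section \ref{sec:ed} we prove Theorem \ref{thm:upper}. In every codimension, if $|v|\le(1-\eps)\sqrt3\rho$, then $O(\kappa^5/\eps^2)$ continuation steps suffice, where $\kappa$ measures the conditioning of $g$. In Section \ref{sec:hard} we prove our main result, Theorem \ref{thm:hard}. With any constant larger than $\sqrt3$, approximating $R_p(v)$ is NP-hard for quartic hypersurfaces with bounded $\kappa$, even when the convergence theorem of \cite{HH} applies to the straight path. Corollary \ref{cor:oracle} gives an unconditional version for $C^3$ hypersurfaces in $\R^4$. In Section \ref{sec:ml} we turn to compact statistical models without boundary. Theorem \ref{thm:ml} shows that no multiple of the reach is a safe step for the maximum likelihood retraction. For a fixed reach bound $\rho\le1$, the safe step shrinks like the eighth root of the smallest probability, and we find the leading constant.

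\section{Euclidean Distance Retraction Below the Threshold}\label{sec:ed}

Our manifolds are closed subsets of $\R^n$, without boundary and of class at least $C^3$. Derivatives are measured in operator norm, and $\II$ denotes the second fundamental form. The \emph{reach} of $\M$ is the largest $\rho$ such that every point at distance less than $\rho$ from $\M$ has a unique closest point on $\M$. We will use the following characterization.

\begin{theorem}[{\cite[Thm.~4.18]{Federer}}]\label{thm:federer}
The reach of $\M$ is at least $\rho$ if and only if
\[
\dist(y-x,T_x\M)\le \frac{|y-x|^2}{2\rho}\qquad\text{for all }x,y\in\M.
\]
In that case $|\II(\zeta,\zeta)|\le|\zeta|^2/\rho$ for all tangent vectors $\zeta$.
\end{theorem}

Let $\M=g^{-1}(0)$, where $g:\R^n\to\R^m$ has surjective differential on $\M$. A closest point to $u$ solves the Lagrange multiplier system
\[
G(x,\lambda;u)=\big(g(x),\;x-u+dg_x^T\lambda\big)=0.
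\]
Write $G'=\partial G/\partial(x,\lambda)$. Algorithm 2 of \cite{HH} starts from the solution $(p,0)$ at $u=p$. It follows a partition of a path from $p$ to $p+v$, making an Euler prediction and Newton corrections at each step. For hypersurfaces and the straight path, the hypotheses of its convergence theorem \cite[Thm.~2 and Cor.~1]{HH} are as follows.

\begin{definition}\label{def:adm}
Let $g:\R^n\to\R$ be $C^3$ with $\nabla g\neq0$ on $\M$, and let $p\in\M$ and $v\in T_p\M$. We call $(g,p,v)$ \emph{admissible} if every $u$ on the segment from $p$ to $p+v$ has a unique closest point $x\in\M$, and
\begin{equation}\label{eq:adm}
|u-x|\,|d^2g(x)|<|\nabla g(x)|.
\end{equation}
\end{definition}

Here we take the tubular neighborhood of \cite{HH} to be the region where the closest point is unique, which is what the proof there uses. It need not have constant width. Inequality (\ref{eq:adm}) says that $|\lambda\,d^2g(x)|<1$. Hence $I+\lambda\,d^2g(x)$ is positive definite and $G'$ is invertible.

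\begin{example}\label{ex:torus}
For $\sqrt3\le\ell\le2$ put $A=(\ell^2+1)/2$ and $b=(\ell^2-1)/2$. Write $x=(\xi,w,z)\in\R^{n-2}\times\R\times\R$ and $r=|(\xi,w)|$. The torus $\M_0$ with central radius $A$ and tube radius $b$ is the zero set of
\begin{align*}
g_0&=\big((r-A)^2+z^2-b^2\big)\big((r+A)^2+z^2-b^2\big)\\
&=(|x|^2-1)(|x|^2-\ell^4)+4A^2z^2.
\end{align*}
Its reach is $\min(b,A-b)=1$. The point $p=(\ell^2e_1/A,\,0,\,\ell b/A)$ has $|p|=\ell$ and $g_0(\tau p)=\ell^4(1-\tau^2)^2$. Therefore $p\in\M_0$, and $v=-p$ is tangent at $p$. The closest points to $p+v=0$ form the whole sphere $\{r=1,\ z=0\}$. Taking $\ell=\sqrt3$, we see that the retraction can be undefined at $\sqrt3$ times the reach.
\end{example}

For $\ell=\sqrt3$ and $n=3$, this is the test surface $\mathcal V_2(2,1)$ of \cite[Sec.~5]{HH}. The same torus is extremal for a sampling problem in \cite{Attali}. The next lemma shows that no manifold fails at a shorter step.

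\begin{lemma}\label{lem:dist}
If $\M$ has reach at least $\rho$ and $v\in T_p\M$, then
\[
\dist(p+v,\M)\le\sqrt{\rho^2+|v|^2}-\rho.
\]
In particular, $p+v$ has a unique closest point when $|v|<\sqrt3\rho$.
\end{lemma}

\begin{proof}
Let $u=p+v$. For $x\in\M$, split $u-x=a+\nu$ into its tangent and normal parts. Follow the flow $\dot x=a$ from $x(0)=p$. Since $\frac{d}{dt}|u-x|^2=-2|a|^2$, the flow exists for all $t\ge0$, and $a\to0$ along some sequence of times. From $\nu=u-x-\dot x$ we obtain
\[
\langle\nu,\dot\nu\rangle=-\langle\nu,\ddot x\rangle=-\langle\nu,\II(a,a)\rangle\le|\nu|\,|a|^2/\rho.
\]
Thus $\frac{d}{dt}|\nu|\le|a|^2/\rho$ almost everywhere, and $|u-x|^2+2\rho|\nu|$ is nonincreasing. Its initial value is $|v|^2$. With $d=\dist(u,\M)$, it is always at least $d^2+2\rho(d-|a|)$. Hence $d^2+2\rho d\le|v|^2$.
\end{proof}

Together with the standard analysis of Newton's method, this gives an explicit partition. We scale $\R^n$ so that $\rho=1$.

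\begin{theorem}\label{thm:upper}
Let $g:\R^n\to\R^m$ be $C^3$, and let $\M=g^{-1}(0)$ have reach at least $1$. Suppose that $|dg_x^T\lambda|\ge|\lambda|$ for all $x\in\M$ and $\lambda\in\R^m$, and that the first three derivatives of $g$ are bounded by $\kappa$ within distance $1$ of $\M$. Let $v\in T_p\M$ satisfy $|v|\le(1-\eps)\sqrt3$, where $0<\eps<1$.

There is an absolute constant $C$ such that Algorithm 2 of \cite{HH} converges to $R_p(v)$ on the uniform partition of the straight path into $N\ge C\kappa^5/\eps^2$ steps. One Newton iteration suffices at each intermediate step, and the final iteration converges quadratically.
\end{theorem}

\begin{proof}
Let $u=p+tv$ with $0\le t\le1$. Lemma \ref{lem:dist} and convexity give $\dist(u,\M)\le|v|/\sqrt3\le1-\eps$. So $u$ has a unique closest point $x$, and its multiplier satisfies $|\lambda|\le1$. The matrix $H=I+\sum_i\lambda_i\,d^2g_i(x)$ has norm at most $2\kappa$. For $\zeta\in T_x\M$ we have $d^2g(\zeta,\zeta)=-dg\,\II(\zeta,\zeta)$, and therefore
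\[
\langle H\zeta,\zeta\rangle=|\zeta|^2-\langle u-x,\II(\zeta,\zeta)\rangle\ge\eps|\zeta|^2.
\]
Suppose that $G'(\dot x,\dot\lambda)=(dg\,\dot x,\,H\dot x+dg^T\dot\lambda)$ has norm at most $1$. Then the normal part of $\dot x$ has norm at most $1$, its tangent part has norm at most $3\kappa/\eps$, and $|\dot\lambda|\le1+2\kappa|\dot x|$. Hence $|G'^{-1}|\le K:=13\kappa^2/\eps$. The path $Z(t)=(x,\lambda)$ is continuous by uniqueness, so the implicit function theorem gives $|\dot Z|\le2K$.

The matrix $G'$ does not depend on $u$, and is $O(\kappa)$-Lipschitz within distance $1$ of $Z(t)$. Put $r_0=c/(\kappa K)$ for a small absolute constant $c$. Within distance $r_0$ of $Z(t)$ we have $|G'^{-1}|\le2K$, and a Newton iteration takes an error $e$ to at most $e^2/(2r_0)$. If the error at one point of the partition is at most $r_0/2$, then after prediction the error at the next is at most $r_0/2+6K/N$. For $N\ge12K/r_0$, one Newton iteration brings it back to at most $r_0/2$. The claim follows by induction.
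\end{proof}

\section{Hardness Beyond the Threshold}\label{sec:hard}

At the center of the torus in Example \ref{ex:torus}, a whole sphere of points is tied for closest. A small perturbation can therefore hide an optimization problem on that sphere. The difficulty is to keep the path admissible, since a global minimizer may jump as $u$ moves.

We will make the minimizer sweep past all assignments of a Boolean formula. At each satisfying assignment, a trap opens just after the sweep arrives. The first trap captures the minimizer smoothly, and always remains deeper than the later ones. The idea of letting a long path enumerate candidate solutions appears in work on the simplex method \cite{DS}.

We say that $f$ has \emph{growth $c$ at $x^*$} on a set $X$ if $f(x)\ge f(x^*)+c|x-x^*|^2$ for all $x\in X$. Constants in $O(\cdot)$ are absolute, and in particular independent of the dimension.

\subsection{A path of global minimizers that searches}

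Let $N=2^k$ with $k\ge1$, let $h=1/(8N)$, and put $s_j=\frac18+(j+\frac12)h$ for $0\le j<N$. Write $y_+=\max(y,0)$ and $B(y)=(1-16y^2)_+^4$. For $J\subset\{0,\dots,N-1\}$, define the $C^3$ functions
\begin{align*}
W_J(t,s)&=2^{18}h^{-2}\sum_{j\in J}\Big(\frac t2-s_j\Big)_+^4\,B\Big(\frac{s-s_j}{h}\Big),\\
F_J(t,s)&=(s-t/2)^2-t^2\,W_J(t,s).
\end{align*}

\begin{lemma}\label{lem:trap}
For every $t\in\R$, the function $F_J(t,\cdot)$ has growth $1/16$ on $\R$ at a point $s_J(t)$ with $|s_J(t)|\le|t|/2$. If $J$ is empty then $s_J(t)=t/2$, and otherwise $s_J(t)\le1/4$.
\end{lemma}

\begin{proof}
The empty case is clear. Otherwise let $j=\min J$ and $\Delta=(t/2-s_j)/h$. If $\Delta\le0$, then $F_J=(s-t/2)^2$ and we are done. So assume $\Delta>0$, which implies $t>1/4$. In the variable $y=(s-s_j)/h$, the function $F_J/h^2$ is
\[
f(y)=(y-\Delta)^2-2^{18}t^2\sum_{i\in J}(\Delta-i+j)_+^4\,B(y-i+j).
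\]
The summands have disjoint supports. On $I=[-\frac1{11},\frac1{11}]$ we have
\[
B''=-128(1-16y^2)^2(1-112y^2)\le0,
\]
so $f''\ge2$ there. For $|y|\ge1/11$ the sum is at most
\[
\max\big(\tfrac78\Delta^4,(\Delta-1)_+^4\big)\le\Delta^4-\tfrac18\min(\Delta^3,\Delta^4).
\]
Consequently, for these $y$,
\[
f(y)-f(0)\ge\tfrac12y^2-2\Delta^2+2^{11}\min(\Delta^3,\Delta^4)\ge\tfrac14y^2.
\]
For the last inequality, $2\Delta^2$ is at most $y^2/4$ when $\Delta\le1/32$, and is at most the following term otherwise.

The minimizer $y^*$ therefore lies in the interior of $I$. The growth at $y^*$ is $1$ on $I$. It is $1/16$ outside $I$, where $|y-y^*|\le2|y|$. Finally, $f'<0$ at points of $I$ with $y\le0$, and $f'>0$ at points of $I$ with $y>\Delta$. Thus $0\le y^*\le\min(\Delta,1/11)$, which gives the bounds on $s_J(t)$.
\end{proof}

Next we make $t$ a variable of the minimization, driven by a linear term. We also allow an error in $W_J$, so that it can later be replaced by a polynomial. Let $\square=[-7,7]^2$.

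\begin{lemma}\label{lem:clock}
Let $\gamma=h^C$ for a sufficiently large absolute integer $C$. Suppose that $\|W-W_J\|_{C^2(\square)}\le\gamma$, and put
\[
F=(s-t/2)^2-t^2W,\qquad P=t^2/2+\gamma F.
\]
For every $t_0\in[0,1]$, the function $P-t_0t$ has growth $\gamma/256$ on $\square$ at a point $(t^*,s^*)$ with
\[
|t^*-t_0|\le t_0/100,\qquad |s^*-s_J(t^*)|\le t^*/100.
\]
\end{lemma}

\begin{proof}
Let $L=h^{-O(1)}\ge1$ bound the $C^3$ norm of $F_J$ and the $C^2$ norms of $F$ and $W$ on $\square$. Fix $t$, and let $\tilde s$ minimize $F(t,\cdot)$ on $[-7,7]$. The difference $F-F_J$ is $\gamma t^2$-Lipschitz in $s$, so Lemma \ref{lem:trap} gives
\begin{equation}\label{eq:stilde}
|\tilde s-s_J(t)|\le16\gamma t^2.
\end{equation}
Since $\partial_s^2F_J\ge1/8$ at $s_J(t)$, we have $\partial_s^2F\ge1/16$ within distance $1/(32L)$ of $s_J(t)$. This interval contains $\tilde s$. Outside it,
\[
F(t,s)-F(t,s_J(t))\ge\tfrac1{32}|s-s_J(t)|^2\ge\tfrac1{128}|s-\tilde s|^2.
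\]
Hence $F(t,\cdot)$ has growth $1/128$ at $\tilde s$.

Now let $(t^*,s^*)$ minimize $P-t_0t$ on $\square$. It is an interior point, so $t^*-t_0=-\gamma\,\partial_tF(t^*,s^*)$. By (\ref{eq:stilde}) we have $|s^*|\le|t^*|$, and the formula for $F$ gives $\partial_tF(t^*,s^*)=O(L|t^*|)$. Together with (\ref{eq:stilde}), this proves both estimates.

For the growth, write $t'=t-t^*$ and $s'=s-s^*$. Expand in $t$ about $(t^*,s)$, and use the growth of $F(t^*,\cdot)$. The increase of $P-t_0t$ over its minimum is at least
\[
\frac{1-\gamma L}{2}\,t'^2-\gamma L|t's'|+\frac{\gamma}{128}\,s'^2\ \ge\ \frac{\gamma}{256}(t'^2+s'^2).\qedhere
\]
\end{proof}

\subsection{Reduction to a quartic polynomial}

Let $\varphi$ be a 3-CNF formula in $k$ variables. We call a quantity \emph{moderate} if its absolute value is at most $2^{\mathrm{poly}(|\varphi|)}$, for a fixed polynomial. A \emph{program} is a sequence
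\[
Y_1=t,\qquad Y_2=s,\qquad Y_i=q_i(Y_1,\dots,Y_{i-1}),
\]
where the $q_i$ are rational polynomials of degree at most two. We require that it be constructed from $\varphi$ in polynomial time, and that all its values be moderate on $\square$. Its output is the last $Y_i$.

\begin{lemma}\label{lem:program}
There is a set $J$, nonempty exactly when $\varphi$ is satisfiable, and a program whose output $W$ satisfies $\|W-W_J\|_{C^2(\square)}\le\gamma$.
\end{lemma}

\begin{proof}
We first compute $W_J$ exactly, using the extra operation $y\mapsto y_+^4$. Let $\sg$ be the odd antiderivative of $(1-16y^2)_+^3$, scaled to equal the sign of $y$ for $|y|\ge1/4$. It takes values in $[-1,1]$. It is a combination of $1$ and $(y\pm\frac14)_+^4$ with rational polynomial coefficients. Define
\[
y_k=\frac{s-3/16}{h},\qquad \sigma_i=\sg(y_i),\qquad y_{i-1}=\sigma_iy_i-2^{i-2}\qquad(i=k,\dots,1).
\]
At the points $s_j$, the value $y_k$ runs through the elements of $\frac12+\mathbb Z$ in $(-2^{k-1},2^{k-1})$. Each step folds this set in half, so $j\mapsto\sigma$ is a bijection onto $\{\pm1\}^k$. Let $J$ correspond to the satisfying assignments.

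If $|s-s_j|<h/4$, then $\sigma$ is the same as at $s_j$, and $s-s_j=h\sigma_1\cdots\sigma_ky_0$. If $s$ lies in none of these intervals, then by downward induction each $y_i$ with $i\ge1$ is within $1/4$ of an integer or has $|y_i|\ge2^{i-1}$. In that case $|y_0|\ge1/4$ and $B(y_0)=0$. Therefore
\[
W_J=2^{18}h^{-2}\,\hat\varphi(\sigma)\,B(y_0)\,\big(t/2-s+h\sigma_1\cdots\sigma_ky_0\big)_+^4,
\]
where $\hat\varphi:[-1,1]^k\to[0,1]$ is the product of the multilinear indicator functions of the clauses. All intermediate values are moderate. By the chain rule, so are their first and second derivatives.

It remains to remove the extra operation. We use the Newton--Schulz iteration for the sign function. Let $\psi(y)=(3y-y^3)/2$, and let $\psi_m$ be its $m$-th iterate on $[-1,1]$. By induction, $|\psi_m|\le1$, $|\psi_m'|\le(3/2)^m$ and $|\psi_m''|\le4(9/4)^m$. We claim that $y^4(\psi_m(y)-\operatorname{sign}y)$ is exponentially small in $m$, in the $C^2$ norm.

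For $|y|\le(4/5)^m$ this follows from the derivative bounds, since $(4/5)^4\cdot9/4<1$. Let $y\ge(4/5)^m$. We have $\psi(y)\ge\frac{11}8y$ on $[0,\frac12]$ and $(11/8)^{3/4}>5/4$, so $\psi_i(y)\ge1/2$ once $i\ge3m/4$. Moreover,
\[
\tfrac32(1-\psi_{i+1})\le\big(\tfrac32(1-\psi_i)\big)^2.
\]
Thus $1-\psi_i(y)$ is doubly exponentially small for $i\ge m-2$. Since $|\psi'(y)|\le3(1-y)$, the chain rule shows the same for $\psi_{m-1}'$, $\psi_m'$ and $\psi_m''$. Negative $y$ are symmetric, and the claim follows.

Now replace each $y_+^4$ by $\frac12y^4(1+\psi_m(y/D))$, where $D$ is a moderate integer exceeding all intermediate absolute values by at least $1$. The original operations are $C^3$, so each enlarges an existing $C^2$ error of size at most $1$ by at most a moderate factor. Since $1/\gamma$ is moderate, a polynomially large $m$ suffices.
\end{proof}

The output of a program may have exponential degree. We lower the degree by making its intermediate values into variables. A plain penalty term would displace the minimizers. To avoid this we use an exact augmented Lagrangian in the spirit of \cite{DG}, with multipliers computed by reverse differentiation as in \cite{BS}.

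\begin{lemma}\label{lem:lift}
A program with output $P(t,s)$ can be extended to a program with the following properties. Its vector $\Y(t,s)$ of non-input values has a moderate Lipschitz constant on $\square$. For every moderate $D$, one can construct in polynomial time a rational polynomial $\hat P$ of degree at most four such that
\[
\hat P(t,s,Y)\ge P(t,s)+|Y-\Y(t,s)|^2\qquad\text{for }(t,s)\in\square,\ |Y|\le D,
\]
with equality when $Y=\Y(t,s)$.
\end{lemma}

\begin{proof}
Let $Y_m$ be the output. Append the values $\mu_m=1$ and
\[
\mu_i=\sum_{i<j\le m}\mu_j\,\partial_iq_j(Y)\qquad(i=m-1,\dots,3).
\]
These steps have degree at most two. The values are moderate, since they solve a linear recursion with moderate coefficients. The Lipschitz bound follows from the chain rule.

Now regard all non-input values, including the $\mu_i$, as independent variables $Y$. Put $e=Y-\Y(t,s)$, and let $r$ be the vector of residuals $r_i=Y_i-q_i$ of the extended program. Below, $K$ denotes various moderate constants. On the given region, $|e_i|\le|r_i|+K\sum_{j<i}|e_j|$, and therefore $|e|\le K|r|$. For $3\le j\le m$ we also have
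\[
r_j=e_j-\sum_{3\le i<j}\partial_iq_j\,e_i+O(K|e|^2),
\]
with derivatives evaluated at the true values. Each variable $\mu_j$ is within $|e|$ of its true value. The recursion for the $\mu_i$ then gives $\sum_{j=3}^m\mu_jr_j=e_m+O(K|e|^2)$. Since $Y_m=P+e_m$, the polynomial
\[
\hat P=Y_m-\sum_{j=3}^m\mu_jr_j+K'|r|^2
\]
has the required properties for a sufficiently large moderate integer $K'$.
\end{proof}

\subsection{Placing the path on a torus}

We now turn a path of minimizers under a linear term into a path of closest points. We use $g_0$, $\M_0$ and $p$ from Example \ref{ex:torus}.

\begin{lemma}\label{lem:torus}
Fix $\sqrt3<\ell\le2$ and $\eps>0$. There is a constant $C=C(\ell,\eps)$ such that the following holds for $\Lambda\ge2$ and $0<\delta\le\Lambda^{-C}$. Let $Q:\R^{n-2}\to\R$ be $C^3$, and assume:
\begin{enumerate}
\item[(a)] $|d^jQ(\xi)|\le\Lambda(1+|\xi|)^4$ for $0\le j\le3$ and all $\xi$;
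\item[(b)] for each $\theta\in[0,1]$, the function $Q-\theta\xi_1$ has growth $1/\Lambda$ on $\{|\xi|\le5\}$ at a point $c(\theta)$ with $|c(\theta)|\le1+\delta$;
\item[(c)] $|c(1)-e_1|\le\delta$.
\end{enumerate}
Put
\[
g=g_0+\delta\big(Q(\xi)-\delta w+\alpha_0+\alpha_1z\big),
\]
where $\alpha_0,\alpha_1$ are determined by $g(p)=0$ and $\langle\nabla g(p),p\rangle=0$. Then $(g,p,-p)$ is admissible, $\M=g^{-1}(0)$ has reach at least $1-\eps$, and the $\xi$-component of $R_p(-p)$ is within $\eps$ of $c(0)$. Moreover, $|\nabla g|\ge1$ on $\M$, and the first three derivatives of $g$ are $O(1)$ within distance $1$ of $\M$.
\end{lemma}

\begin{proof}
\textbf{The shape of $\M$.} Put $\beta=\delta\Lambda$. Since $\alpha_0,\alpha_1=O(\Lambda)$, the function $g-g_0$ and its first three derivatives are $O(\beta(1+|x|)^4)$. The factorization of $g_0$ shows that $\M$ lies within $O(\beta)$ of $\M_0$, and so inside the open ball of radius $5$. Conversely, $g$ changes sign within $O(\beta)$ of $\M_0$ along each normal line. On $\M_0$ we have $|\nabla g_0|=8Abr\ge16$, so the derivative bounds follow. Also
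\begin{equation}\label{eq:outside}
g(\tau p)=(1-\tau)^2\big(\ell^4(1+\tau)^2+O(\beta)\big)>0\qquad\text{for }0\le\tau<1.
\end{equation}

For $x,y\in\M$ we claim that
\[
\frac{|\langle\nabla g(x),y-x\rangle|}{|\nabla g(x)|}\le\big(1+O(\beta^{1/3})\big)\frac{|y-x|^2}{2}.
\]
Choose $x_0,y_0\in\M_0$ within $O(\beta)$ of $x,y$. If $|y-x|\ge\beta^{1/3}$, apply Theorem \ref{thm:federer} to $x_0,y_0$, at the cost of an additive error $O(\beta)$. Otherwise use
\[
\langle\nabla g(x),y-x\rangle=-\tfrac12d^2g(x)(y-x,y-x)+O(|y-x|^3).
\]
It shows that the direction of $y-x$ is within $O(\beta^{1/3})$ of a unit vector $\zeta\in T_{x_0}\M_0$. Since $|d^2g_0(\zeta,\zeta)|\le|\nabla g_0|$ at $x_0$, the claim follows. Theorem \ref{thm:federer} now gives the bound on the reach.

\textbf{Uniqueness.} Admissibility at $u=p$ is trivial. Let $u=\tau p$ with $0\le\tau<1$, and let $x^*=(\xi^*,w^*,z^*)$ be any closest point, with multiplier $\lambda$. By (\ref{eq:outside}), $g\ge0$ on the closed ball about $u$ through $x^*$. Hence $\lambda>0$. That ball contains $(\xi^*,-w^*,z^*)$, where $g$ equals $2\delta^2w^*$, so $w^*\ge0$.

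The function $L=g+|x-u|^2/(2\lambda)$ is critical at $x^*$. Up to an additive constant,
\begin{equation}\label{eq:lagr}
\begin{split}
L={}&(|x|^2-|x^*|^2)^2+\nu|x|^2+\delta\big(Q(\xi)-\theta\xi_1\big)-\delta^2w\\
&+4A^2z^2+\delta(\alpha_1-\theta b/\ell)z,
\end{split}
\end{equation}
where $\theta=\tau\ell^2/(A\lambda\delta)\ge0$ and $\nu=1/(2\lambda)+2|x^*|^2-1-\ell^4$. The critical point equations are
\begin{equation}\label{eq:crit}
\begin{gathered}
2\nu\xi^*+\delta\nabla Q(\xi^*)=\delta\theta e_1,\qquad 2\nu w^*=\delta^2,\\
(2\nu+8A^2)z^*=\delta(\theta b/\ell-\alpha_1).
\end{gathered}
\end{equation}
The second equation gives $\nu>0$. We will prove:
\begin{equation}\label{eq:support}
\delta Q+\tfrac\nu2|\xi|^2\ \text{ lies above its tangent plane at $\xi^*$, on }\{|\xi|\le5\}.
\end{equation}
Given this, (\ref{eq:lagr}) shows that $L$ has growth $\nu/2$ at $x^*$ on the ball of radius $5$. Therefore $x^*$ is the unique closest point, and
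\begin{equation}\label{eq:lowereig}
\lambda\,d^2g(x^*)\succ-I.
\end{equation}

If $\nu\ge6^4\beta$, the function in (\ref{eq:support}) is convex by (a). It remains to treat $\nu=O(\beta)$. This bound also holds whenever $\tau=0$, since then (\ref{eq:crit}) gives $\nu|x^*|=O(\beta)$.

When $\nu=O(\beta)$, the equations (\ref{eq:crit}) give $\theta=O(\Lambda)$ and $z^*=O(\beta)$. Since $\lambda=O(1)$, we get $\tau=O(\beta)$, and hence $|x^*|=1+O(\beta)$. Let $\bar\theta=\min(\theta,1)$ and $c=c(\bar\theta)$. On the hyperplane $z=z^*$, for a large absolute constant $C'$, the function $g$ is positive where $|x|^2=1-C'\beta$ and negative where $|x|^2=1+C'\beta$. Varying $w$, we find a point
\[
x'=\big((1-2C'\beta)c,\;w',\;z^*\big)\in\M\qquad\text{with }|x'|=1+O(\beta).
\]
Insert (\ref{eq:lagr}) into $L(x^*)\le L(x')$ and divide by $\delta$. This gives
\[
Q(\xi^*)-\theta\xi_1^*\le Q(c)-\theta c_1+O(\delta\Lambda^2).
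\]
If $\theta>1$, then $\xi_1^*\le c_1+O(\beta)$ by (c). So in all cases the inequality also holds with $\bar\theta$ in place of $\theta$. By (b),
\begin{equation}\label{eq:near}
|\xi^*-c|^2=O(\delta\Lambda^3).
\end{equation}
For $\tau=0$, this is the assertion about $R_p(-p)$.

By (b) we have $d^2Q(c)\succeq(2/\Lambda)I$. So by (a), $Q$ is convex on the ball of radius $r_0=6^{-4}\Lambda^{-2}$ about $c$, and this ball contains $\xi^*$. At points of $\{|\xi|\le5\}$ outside it, $Q$ exceeds its tangent plane at $c$ by at least $r_0^2/\Lambda$. The tangent planes at $c$ and $\xi^*$ differ there by $O(\Lambda|\xi^*-c|)$, which is smaller by (\ref{eq:near}) when $C$ is large. Thus $Q$ itself lies above its tangent plane at $\xi^*$, proving (\ref{eq:support}).

\textbf{The upper eigenvalue bound.} To obtain (\ref{eq:adm}), we still need $\lambda\,d^2g(x^*)\prec I$. Consider first $\M_0$. Its closest points to $\tau p$ have $(r,z)=(A-b\cos\omega,\,b\sin\omega)$, with $0\le\omega\le\arccos(b/A)$. Their distance from $\tau p$ is
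\[
d=\frac{Ab}{b\cos\omega+\ell\sin\omega}-b.
\]
This is a convex function of $S=\sin\omega$, because the denominator is positive and concave in $S$. It equals $1$ at $S=0$ and vanishes at $S=\ell/A<1$. Hence $d\le1-S$.

In the tangent and normal directions of the meridian circle, differentiating the factorization of $g_0$ gives
\[
\frac{d^2g_0}{|\nabla g_0|}=\begin{bmatrix}1/b&S/r\\ S/r&1/b+(b/A-2\cos\omega)/r\end{bmatrix}.
\]
The remaining eigenvalues equal $-\cos\omega/r$. Since $r\ge1$ and $\cos\omega\ge b/A$, all eigenvalues are at most $1/b+S$. The largest eigenvalue of $d\cdot d^2g_0/|\nabla g_0|$ is therefore at most
\[
(1-S)(1/b+S)\le\tfrac14(1+1/b)^2<1,
\]
where we used $\ell>\sqrt3$, that is, $b>1$.

Finally we pass to $\M$. The map $x\mapsto(r,z)$ is $1$-Lipschitz. The image of $x^*$ is within $O(\beta)$ of the meridian circle, and within $d+O(\beta)$ of the image of $u$, which lies outside the circle. So it is within $O(\sqrt\beta)$ of the point just considered. Both $|\nabla g_0|$ and the spectrum of $d^2g_0$ depend only on $(r,z)$. The bound therefore changes by $O(\sqrt\beta)$ and remains below $1$. Together with (\ref{eq:lowereig}), this proves (\ref{eq:adm}).
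\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:hard}
Fix a rational $\ell\in(\sqrt3,2]$ and $\eps>0$. From a 3-CNF formula $\varphi$ one can construct, in polynomial time, a quartic $g\in\mathbb Q[x_1,\dots,x_n]$ and $p,v\in\mathbb Q^n$ such that:
\begin{enumerate}
\item $(g,p,v)$ is admissible, $|v|=\ell$, and $\M=g^{-1}(0)$ has reach at least $1-\eps$;
\item $|\nabla g|\ge1$ on $\M$, and the first three derivatives of $g$ are bounded by an absolute constant within distance $1$ of $\M$;
\item the second coordinate of $R_p(v)$ is at most $0.27$ if $\varphi$ is satisfiable, and at least $0.48$ otherwise.
\end{enumerate}
In particular, approximating $R_p(v)$ within distance $1/10$ is NP-hard on inputs satisfying 1 and 2.
\end{theorem}

\begin{proof}
We may assume $\eps\le1/200$. Take $J$ and $W$ from Lemma \ref{lem:program}, form $P$ as in Lemma \ref{lem:clock}, and apply Lemma \ref{lem:lift} to a program for $P$. Choose a moderate integer $\Omega\ge1$ such that $\Y/\Omega$ is $\frac14$-Lipschitz, and a moderate $D\ge|\Y(0,0)|+1+5\Omega$. For $\delta\le1$ to be chosen, let $\bar Y$ be a rational vector within $\delta$ of $\Y(0,0)$. Define
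\[
Q(\xi)=\hat P\big(1-\xi_1,\;\xi_2,\;\bar Y+\Omega\cdot(\xi_3,\xi_4,\dots)\big)+\xi_1.
\]
With $t=1-\xi_1$ and $t_0=1-\theta$, the function $Q-\theta\xi_1$ equals $\hat P-t_0t$ up to a constant. By Lemmas \ref{lem:clock} and \ref{lem:lift}, its minimizer on $\{|\xi|\le5\}$ is
\[
c(\theta)=\big(1-t^*,\;s^*,\;(\Y(t^*,s^*)-\bar Y)/\Omega\big).
\]
Here $0\le t^*\le1.01$ and $|s^*|\le0.51\,t^*$, and the last block has norm at most $t^*/2+\delta$. Hence $|c(\theta)|\le1+\delta$. For $\theta=1$ we have $t^*=s^*=0$, so $|c(1)-e_1|\le\delta$.

Write $a=|(t,s)-(t^*,s^*)|$ and $e=|Y-\Y(t,s)|$. The increase over the minimum is at least $\gamma a^2/256+e^2$, while $|\xi-c(\theta)|\le2a+e$. So (a), (b) and (c) of Lemma \ref{lem:torus} hold for a moderate integer $\Lambda$ that does not depend on $\delta$.

Set $\delta=\Lambda^{-\lceil C\rceil}$. We can compute $\bar Y$ in polynomial time by running the program with polynomially many bits, since each step enlarges errors by at most a moderate factor. Lemma \ref{lem:torus} now gives 1 and 2, with $v=-p$. At $\theta=0$, Lemmas \ref{lem:trap} and \ref{lem:clock} give $s^*\le0.261$ if $J$ is nonempty, and $s^*\ge0.485$ otherwise. This proves 3.
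\end{proof}

Theorem \ref{thm:hard} concerns all algorithms. Unless $\mathrm P=\mathrm{NP}$, no higher-order predictor, adaptive partition or different path gives polynomial running time on these inputs. If $g$ is available only through evaluations, no complexity assumption is needed.

\begin{corollary}\label{cor:oracle}
Fix $\ell$ and $\eps$ as above, and any integer $q$. Consider randomized algorithms that receive $p$ and $v$, and evaluate $g$ and its first three derivatives at no more than $q$ points. No such algorithm approximates $R_p(v)$ within $1/10$, with probability at least $2/3$, for every $C^3$ instance $g:\R^4\to\R$ satisfying 1 and 2 of Theorem \ref{thm:hard}.
\end{corollary}

\begin{proof}
Take $N=2^k>3q$. For $J$ empty or a singleton, let $P_J$ be given by Lemma \ref{lem:clock} with $W=W_J$. Put $Q_J(\xi)=\chi(\xi)P_J(1-\xi_1,\xi_2)+\xi_1$, where $\chi$ is a smooth compactly supported function equal to $1$ on $\{|\xi|\le5\}$. As before, Lemma \ref{lem:torus} applies with common values of $\Lambda$ and $\delta$. It gives functions $g_J$ satisfying 1 and 2, and the retractions for $g_\emptyset$ and $g_{\{j\}}$ are more than $1/5$ apart.

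The constants $\alpha_0,\alpha_1$ do not depend on $J$, since $\xi_2=0$ at $p$. So $g_{\{j\}}=g_\emptyset$ outside the slab $|\xi_2-s_j|\le h/4$, and these slabs are disjoint. On input $g_\emptyset$, some slab $j$ is queried with probability at most $q/N<1/3$. On input $g_{\{j\}}$, the algorithm then returns an answer valid for $g_\emptyset$ with probability greater than $1/3$, a contradiction.
\end{proof}

\begin{remark}
The coefficients in Theorem \ref{thm:hard} have polynomially many bits, and we do not claim strong NP-hardness. The equation $g$ is well conditioned, but the margin in (\ref{eq:adm}) is exponentially small near the end of the path. Thus the theorem is consistent with bounds that involve $|G'^{-1}|$. Lemma \ref{lem:dist} is what prevents $G'$ from degenerating in this way at shorter steps.
\end{remark}

\section{Statistics: The Maximum Likelihood Step Length}\label{sec:ml}

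Let $\M$ be a compact smooth submanifold, without boundary, of the open probability simplex $\Delta_{n-1}$. The Fisher length of $v\in T_p\M$ is $(\sum_iv_i^2/p_i)^{1/2}$. The maximum likelihood retraction of \cite[Thm.~3]{HH} is
\begin{equation}\label{eq:ml}
R_p(v)=\operatorname*{argmax}_{q\in\M}\sum_iu_i\log q_i,\qquad u_i=p_i+v_i+\frac{v_i^2}{4p_i}.
\end{equation}
It is defined as long as the normalized data $u$ lies in only one logarithmic Voronoi cell \cite{AlexHeaton}.

The map $q\mapsto2\sqrt q$ carries the Fisher metric to the round metric on the sphere of radius $2$. Let $\N$ be the image of $\M$. We call the reach of $\N$ in $\R^n$ the \emph{Hellinger reach} of $\M$. By Lemma \ref{lem:dist}, retracting by Hellinger distance is safe below $\sqrt3$ times this reach. Maximum likelihood behaves differently.

\begin{definition}
Consider all models as above, for all $n$, with Hellinger reach at least $\rho$ and with $q_i\ge\mu$ for every $q\in\M$ and every $i$. Let $r(\rho,\mu)$ be the largest number such that the maximizer in (\ref{eq:ml}) is unique for all these models, all $p$, and all $v$ of Fisher length less than $r(\rho,\mu)$.
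\end{definition}

We first record that tangent vectors are small on coordinates where the probabilities are small. This is a form of Glaeser's inequality \cite{Glaeser}. A subscript $E$ denotes restriction to a set of coordinates.

\begin{lemma}\label{lem:glaeser}
If $\N$ has reach at least $\rho$ and $\zeta\in T_y\N$, then $|\zeta_E|^2\le4|y_E|\,|\zeta|^2/\rho$ for every $E$.
\end{lemma}

\begin{proof}
Assume $|\zeta|=1$, and let $\gamma:\R\to\N$ be the geodesic starting at $y$ with velocity $\zeta$. For a unit vector $a\ge0$ supported on $E$, and all $s\in\R$,
\[
0\le\langle a,\gamma(s)\rangle\le|y_E|+s\langle a,\zeta\rangle+s^2/(2\rho).
\]
Hence $\langle a,\zeta\rangle^2\le2|y_E|/\rho$. Take $a$ proportional to the positive part of $\zeta_E$, then to its negative part, and add.
\end{proof}

\begin{theorem}\label{thm:ml}
Fix $0<\rho\le1$ and put $k=\sqrt{\rho^{-2}-1/4}$. Then
\[
r(\rho,\mu)=(2+o(1))\,k^{-3/4}\mu^{1/8}\qquad\text{as }\mu\to0.
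\]
The upper bound is attained asymptotically by circles for the Fisher metric in $\Delta_2$.
\end{theorem}

\begin{proof}
Put $\eta=2\sqrt\mu$, so that $y_i\ge\eta$ on $\N$. Write the Fisher length of $v$ as $t=2\theta k^{-3/4}\mu^{1/8}$, so that
\begin{equation}\label{eq:theta}
k^3t^4=8\theta^4\eta.
\end{equation}
We assume $\theta\le\theta_0$ for a fixed $\theta_0$. Error terms in this proof depend only on $\rho$, $\theta_0$ and $\mu$.

Let $x=2\sqrt p$ and $\xi_i=v_i/\sqrt{p_i}$. Then $\xi\in T_x\N$, $|\xi|=t$, and $u_i=(x_i+\xi_i)^2/4$. Put $w=2(x+\xi)/|x+\xi|$. Since $|y|=2$ on $\N$, problem (\ref{eq:ml}) is the minimization over $\N$ of
\[
\Phi(y)=\sum_i\big(y_i^2/2-w_i^2\log y_i\big).
\]
For $y,y'\in\N$, the component of $y'-y$ along $y$ has length exactly $|y'-y|^2/4$. So Theorem \ref{thm:federer} gives
\begin{equation}\label{eq:sphfed}
|\langle a,y'-y\rangle|\le\tfrac k2\,|a|\,|y'-y|^2\qquad\text{if }a\perp y\text{ and }a\perp T_y\N.
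\end{equation}

\textbf{Location of the minimizers.} A unit speed geodesic of $\N$ satisfies $|\gamma''+\gamma/4|\le k$. Thus $y^0=\exp_x(\xi)$ is within $kt^2/2+O(t^3)$ of $x+\xi-t^2x/8$. The point $w$ is within $O(t^3)$ of the same vector. By (\ref{eq:theta}),
\begin{equation}\label{eq:wy0}
|w-y^0|^2\le\big(2\theta_0^4/k+o(1)\big)\eta.
\end{equation}
Let $\bar w_i=|w_i|$, and use the convention $0\log0=0$. The function $\Phi$ is minimized over the orthant at $\bar w$, with $\Phi(y)-\Phi(\bar w)\ge\frac12|y-\bar w|^2$.

Consider the $i$-th summand of $\Phi(y^0)-\Phi(\bar w)$. If $y_i^0\ge\bar w_i/2$, it is at most $\frac52(y_i^0-\bar w_i)^2$, by Taylor's theorem. Otherwise it is at most
\[
\bar w_i^2\log(\bar w_i/y_i^0)\le4(y_i^0-\bar w_i)^2\log(2/\eta).
\]
Since $|y^0-\bar w|\le|y^0-w|$, every minimizer $y$ on $\N$ has $|y-\bar w|^2=O(\eta\log(1/\eta))$. For small $\mu$, it follows that
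\begin{equation}\label{eq:local}
|y-w|\le\Delta\quad\text{and}\quad|y-y^0|\le\Delta,\qquad\text{where }\Delta=\eta^{1/3}.
\end{equation}

\textbf{Uniqueness when $\theta_0<1$.} Let $y$ be a minimizer and put $d=w-y$. Then $-\partial_i\Phi(y)=2d_i+d_i^2/y_i$. In terms of the norm $\|d\|_*=(\sum_id_i^4/y_i^2)^{1/4}$, this gives
\[
|\nabla\Phi(y)|\le2\Delta+\|d\|_*^2.
\]
Write $d=\zeta+e$, where $\zeta$ is the component of $y^0-y$ in $T_y\N$. By Theorem \ref{thm:federer}, $|e|\le|w-y^0|+\Delta^2/(2\rho)$. Equation (\ref{eq:wy0}), and Lemma \ref{lem:glaeser} for single coordinates, give
\[
\|e\|_*^2\le\frac{|e|^2}{\eta}\le\frac{2\theta_0^4}{k}+o(1),\qquad
\|\zeta\|_*^4\le\frac{|\zeta|^2}{\eta}\max_i\frac{\zeta_i^2}{y_i}\le\frac{4\Delta^4}{\rho\eta}=o(1).
\]
Hence $|\nabla\Phi(y)|\le2\theta_0^4/k+o(1)$. This gradient is normal to $\N$, and $\langle\nabla\Phi(y),y\rangle=|y|^2-|w|^2=0$. So (\ref{eq:sphfed}) applies to it.

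Now let $y'\in\N$ with $|y'-y|\le2\Delta$, and let
\[
E=\{i:\ |d_i|+|y_i'-y_i|>\sqrt\Delta\,y_i\}.
\]
Then $|y_E|\le3\sqrt\Delta$. Lemma \ref{lem:glaeser} and Theorem \ref{thm:federer} give $|(y'-y)_E|\le o(1)\,|y'-y|$. For $i\notin E$ we have $\partial_i^2\Phi=2+o(1)$ along the segment from $y$ to $y'$. The other summands of $\Phi$ are convex. Therefore
\begin{align*}
\Phi(y')-\Phi(y)&\ge\langle\nabla\Phi(y),y'-y\rangle+(1-o(1))|y'-y|^2\\
&\ge\big(1-\theta_0^4-o(1)\big)|y'-y|^2.
\end{align*}
By (\ref{eq:local}), every minimizer is within $2\Delta$ of $y$. So the minimizer is unique for small $\mu$.

\textbf{Two maximizers for fixed $\theta>1$.} Let $n=3$, $\alpha=\arcsin(\rho/2)$ and $\beta=\arcsin(\eta/2)$. Let $\N$ be the circle on the sphere with angular radius $\alpha$ about the direction
\[
\big(\sin(\alpha+\beta),\ \cos(\alpha+\beta)/\sqrt2,\ \cos(\alpha+\beta)/\sqrt2\big).
\]
Its Euclidean radius, and hence its reach, is $\rho$. Its first coordinate is smallest at $\hat y=(\eta,\sqrt2\cos\beta,\sqrt2\cos\beta)$. The other two coordinates stay bounded away from zero, because $\alpha\le\pi/6$. For small $\mu$, all probabilities of this model are therefore at least $\mu$.

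At $\hat y$, the unit tangent is $T=(0,1,-1)/\sqrt2$. The unit vector $\nu$ pointing to the Euclidean center of the circle satisfies
\[
\langle\hat y,\nu\rangle=-\rho,\qquad \nu_1=\cos(\alpha+\beta)=k\rho+o(1).
\]
The point $\hat y-(\sqrt{\rho^2+t^2}-\rho)\nu$ lies in the plane of the circle, and equals $x+\xi$ for a tangent vector $\xi$ of length $t$ at some $x\in\N$. For this step we have $w_1=-(1+o(1))kt^2/2$ and $w_2=w_3=\hat y_2+o(1)$. The second derivative of $\Phi$ along the circle at $\hat y$ is
\[
\sum_iw_i^2\Big(\frac{T_i^2}{\hat y_i^2}-\frac{\nu_i}{\rho\,\hat y_i}\Big)=2-\frac{k^3t^4}{4\eta}+o(1)=2-2\theta^4+o(1)<0.
\]
So $\hat y$ is not a minimizer. By (\ref{eq:local}), neither is the opposite point of the circle. Exchanging the last two coordinates preserves $\Phi$ and $\N$, and fixes only these two points of $\N$. Hence there are at least two minimizers, which completes the proof.
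\end{proof}

\begin{remark}
As $\mu$ varies, the circles in this proof are congruent in the Fisher metric. They have the same length, curvature and reach, and differ only in their position in the simplex. The size of the neighborhood in \cite[Thm.~3]{HH} therefore cannot be bounded below in terms of these quantities alone.
\end{remark}

\end{document}
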